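# The Critical Short-Circuit Ratio for Convex Output Regions of Current-Limited Inverters on Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active and reactive powers that one current-limited inverter can deliver to an infinite bus form a convex set. Inverters that share a feeder change each other's voltages, and hence each other's capability. A coordinator therefore needs to know whether their joint output region is still convex.

We determine the exact worst-case threshold for balanced radial networks of series impedances in steady state, without upper voltage limits. If the impedance angles differ by at most $\Delta\in(0,90^\circ)$ and the short-circuit ratio, measured along feeder paths, is at least an explicit number $\sigma^*(\Delta)$, then the joint region is convex and has an exact second-order cone description. This holds for any number of inverters and any directions of power flow. The threshold is $1$ up to about $17^\circ$, about $2.21$ at $45^\circ$, and asymptotic to $2\tan\Delta$ near $90^\circ$. If any smaller ratio is admitted, some regions are nonconvex and dispatch with a convex cost is NP-hard. For rings through the infinite bus no finite threshold exists, even with a uniform $R/X$ ratio.

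## I. Introduction

An inverter is rated in current but dispatched in power. The conversion between the two involves its voltage, which depends on every other inverter on the feeder. Setpoints that are safe one at a time can thus overload a device when applied together.

Streitmatter, Joswig-Jones and Zhang [1] proved that the output region of a single current-limited inverter is convex. Their sequel [2] allows any equivalent impedance, gives an online controller, and proves that networks of such controllers have a Nash equilibrium. These convexity theorems concern one device facing a fixed voltage.

For radial networks with a uniform $R/X$ ratio, the set of solvable power injections is convex [3], [4]. Dymarsky and Turitsyn [3] showed that an arbitrarily small nonuniformity can destroy this, and asked for analytic bounds on the part that remains convex. For nonuniform networks, Gan, Li, Topcu and Low [5] gave a sufficient condition for exact conic relaxation in terms of bounds on powers and voltages. Huang et al. [6] obtained convexity by restricting reverse flows, and Nick et al. [7] included shunts in a more restricted problem. Dai [8] expresses exactness through the signs of branch multipliers. These sufficient conditions can hold on networks that ours does not cover. They do not identify the grid strength at which convexity is first lost.

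In this paper, we find that strength for the joint $(P,Q)$ region of a radial network. We prove convexity on one side of an explicit curve, and give counterexamples and NP-hardness everywhere on the other side. We also show that one loop can remove the guarantee altogether.

We borrow the idea of raising voltages at fixed injections from [4], [5], and we test multiplier signs as in [8]. The new step is to follow the *angle* of a complex multiplier along the feeder. Its worst-case rotation is governed by a shortest-path problem, which we solve exactly. The solution gives both the threshold and the networks that show it is sharp.

## II. Model and Problem Formulation

### A. Network Model

We use per-unit phasors and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The buses $0,\dots,n$ form a tree rooted at an infinite bus with $V_0=1$. Line $k$ joins bus $k$ to its parent $p(k)$ and has impedance $z_k\ne0$. Bus $k$ injects a current $I_k$, and the safe currents are
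$$\mathcal I=\{I\in\mathbb C^n: |I_k|\le c_k\text{ for all }k\}.$$
A junction without a device has $c_k=0$. Let $J_k$ and $C_k$ be the sums of $I_j$ and of $c_j$, respectively, over $k$ and its descendants. Then
$$V_k=V_{p(k)}+z_kJ_k,\qquad S_k=P_k+\mathrm iQ_k=V_k\bar I_k. \tag{1}$$

The network has *spread at most $\Delta$* if all angles $\arg z_k$ lie in an interval of length $\Delta$. Its *loading* is
$$\delta=\max_{k\text{ not a leaf}}\ \sum_{j\text{ on the path from }0\text{ to }k}|z_j|\,C_j, \tag{2}$$
and its *short-circuit ratio* (SCR) is $1/\delta$. A line ending in a leaf, such as an output filter, counts toward the spread but not toward the loading. For a plant of rating $C$ behind one grid impedance $z$, the SCR is the usual $1/(|z|C)$.

### B. Feasible Operating Regions

The joint output region is $\mathcal S=\{S(I):I\in\mathcal I\}\subset\mathbb C^n$. We compare it with the branch flow relaxation [9], [10]. The quantities $v_k=|V_k|^2$, $\ell_k=|J_k|^2$ and $G_k=V_{p(k)}\bar J_k$ satisfy $v_0=1$ and
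$$S_k=G_k+z_k\ell_k-\sum_{p(j)=k}G_j,\qquad v_k=v_{p(k)}+2\langle z_k,G_k\rangle+|z_k|^2\ell_k. \tag{3}$$
Let $\mathcal X$ be the set of solutions $(S,v,G,\ell)$ of (3) with
$$v_k\ge0,\quad 0\le\ell_k\le C_k^2,\quad |G_k|^2\le v_{p(k)}\ell_k,\quad |S_k|^2\le c_k^2v_k. \tag{4}$$
This set is convex, and every $I\in\mathcal I$ gives a point of it. We call line $k$ *tight* if $|G_k|^2=v_{p(k)}\ell_k$.

## III. Geometry of the Feasible Region

For $0<\Delta<\pi/2$, let $\delta^*(\Delta)$ be the largest $d\in[0,1]$ such that
$$2\int_0^{d}\frac{dt}{(1-t^2)^{1/6}}\ \le\ \int_0^{\cot\Delta}\frac{dt}{(1+t^2)^{1/3}}. \tag{5}$$
The critical SCR is $\sigma^*=1/\delta^*$.

**Theorem 1.** *Suppose a radial network has spread at most $\Delta$ and loading $\delta\le\delta^*(\Delta)$. For every $(S,v,G,\ell)\in\mathcal X$ there is $I\in\mathcal I$ with*
$$S(I)=S,\qquad |V_k(I)|^2\ge v_k\quad\text{for all }k.$$
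*Hence $\mathcal S$ is the projection of $\mathcal X$ and is convex. It remains convex when lower voltage limits and convex constraints on $S$ are imposed.*

A single inverter has $\delta=0$, so this contains the $(P,Q)$ case of [1], [2].

**Theorem 2.** *Let $\delta_0>\delta^*(\Delta)$. Consider the radial networks with positive resistances and reactances, spread at most $\Delta$, and loading below $\delta_0$.*

*(a) Some network in this class, which can be taken to be a path, has a nonconvex region $\mathcal S$.*

*(b) There is $\gamma>0$ such that, given a rational network in this class and a rational polytope $\mathcal P$, it is NP-hard to distinguish $\mathcal S\cap\mathcal P\neq\emptyset$ from $\operatorname{dist}_\infty(\mathcal S,\mathcal P)\ge\gamma$.*

AC feasibility on trees is known to be NP-hard in general [11]. Part (b) shows that hardness begins exactly where Theorem 1 ends.

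For a meshed network, write $V=\mathbf 1+ZI$ and measure loading by $\max_k\sum_j|Z_{kj}|c_j$. On a tree with uniform $R/X$, this is (2) with the leaf lines included.

**Theorem 3.** *For every $\delta_0>0$ there is a ring through the infinite bus, with all lines of the same impedance angle and loading below $\delta_0$, whose region $\mathcal S$ is nonconvex.*

### A. Proof of Theorem 1

Multiplying all impedances by $e^{\mathrm i\theta}$ and all currents by $e^{-\mathrm i\theta}$ preserves the voltages and rotates $S$ and $G$. We may therefore assume $|\arg z_k|\le\Delta/2$.

Given real $w_k,\mu_k$ and complex $y_k$, set $\lambda_0=0$ and define
$$
\begin{aligned}
\nu_k&=w_k+\sum_{p(j)=k}\nu_j^+,& \nu_k^+&=\nu_k+\mu_k|y_k|^2,\\
\lambda_k&=\lambda_{p(k)}+2\nu_kz_k-2\mu_ky_k,& m_k&=\langle\lambda_k,z_k\rangle-\nu_k|z_k|^2.
\end{aligned} \tag{6}
$$
One may think of $\lambda_k$ as the sensitivity of $\sum_jw_jv_j$ to the power at bus $k$. We will show that it makes an acute angle with the next impedance, so that extra losses lower this sum.

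**Lemma 1.** *On the solutions of (3),*
$$\sum_k\big(\langle\lambda_k,S_k\rangle-w_kv_k\big)=\text{const}+\sum_k\Big[m_k\ell_k+\mu_k\big(|y_k|^2v_{p(k)}-2\langle y_k,G_k\rangle\big)\Big]. \tag{7}$$

*Proof.* By (3) and (6), the $k$th bracket equals
$$\langle\lambda_k,G_k+z_k\ell_k\rangle-\langle\lambda_{p(k)},G_k\rangle-\nu_kv_k+\nu_k^+v_{p(k)}.$$
Sum over $k$ and use $\lambda_0=0$, $v_0=1$. ∎

The next lemma extends the multipliers to the interior of a line.

**Lemma 2.** *Write $p=p(k)$ and $z=z_k$. Suppose $V(t)=V_p+tzJ$ does not vanish on $[0,1]$, $y_k=\overline{J/V_p}$, $m_k=\mu_k$, and $\nu_k,\nu_k^+\ge0$. Then there are smooth functions $\lambda(t)$ and $\nu(t)\ge0$, running from $(\lambda_p,\nu_k^+)$ to $(\lambda_k,\nu_k)$, such that*
$$\dot V=zJ,\qquad \dot\lambda=2\nu z-2\langle\lambda,z\rangle\,\overline{J/V}. \tag{8}$$

*Proof.* Put $V_k=V(1)$ and $\omega=2\nu_k^+\bar V_p-\bar\lambda_p\bar J$. Substituting (6) gives $\omega=2\nu_k\bar V_k-\bar\lambda_k\bar J$. Since $m_k=\mu_k$, we have $2\mu_k=\lambda_k\bar z+\bar\lambda_kz-2\nu_k|z|^2$, and so
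$$\lambda_k\bar V_k-\lambda_p\bar V_p=2\nu_kz\bar V_p+(\lambda_k\bar z-2\mu_k)\bar J=z\omega.$$
Define $\lambda(t)$ and $\nu(t)$ by
$$\lambda\bar V=\lambda_p\bar V_p+tz\omega,\qquad 2\nu\bar V=\omega+\bar\lambda\bar J.$$
They have the required endpoints. The function $2\nu|V|^2=\omega V+\overline{(\lambda\bar V)}\,\bar J$ is affine in $t$, and it is real and nonnegative at both ends. Hence $\nu$ is real and nonnegative throughout. Differentiating $\lambda\bar V$ gives (8). ∎

To bound the rotation of $\lambda$, we construct a solution of a Hamilton–Jacobi equation. For $\Delta\le\phi<\pi$, let
$$A(\phi)=\frac13\int_0^{\cot\Delta}\frac{dt}{(1+t^2)^{1/3}}-\frac23\int_0^{-\cos\phi}\frac{dt}{(1-t^2)^{1/6}}.$$
Then $A'=-\frac23\sin^{2/3}\phi$. Also $A(\Delta)=\cos\Delta\,\sin^{-1/3}\Delta$, because both sides have the same derivative in $\Delta$ and vanish at $\pi/2$. Put
$$T=A\sin^{-2/3}\phi,\qquad U=T\sin\phi-\cos\phi,\qquad D=\sin\phi+T\cos\phi.$$
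These functions satisfy $T(\Delta)=\cot\Delta$, $U(\Delta)=0$, $D(\Delta)>0$, and
$$T'=-\frac{2D}{3\sin\phi},\qquad U'=\frac D3,\qquad U^2+D^2=1+T^2. \tag{9}$$

**Lemma 3.** *There is a nonincreasing Lipschitz function $u:[0,\cot\Delta]\to[0,1]$ with $u(0)\ge\delta^*$ and $u(\cot\Delta)=0$. Apart from at most one interior point, it is continuously differentiable and satisfies*
$$(u+2Tu')^2+4u'^2=1. \tag{10}$$

*Proof.* Let $[\Delta,\phi_1)\subset[\Delta,\pi)$ be the maximal interval on which $T>0$ and $U<1$. By (9), $D$ cannot vanish while $0\le U<1$. So on this interval $D>0$, $U$ increases and $T$ decreases. Define $u(T(\phi))=U(\phi)$. Then $u'=-\frac12\sin\phi$ and $u+2Tu'=-\cos\phi$, which gives (10).

If $\phi_1<\pi$ and $T(\phi_1)=0$, then $A(\phi_1)=0$ and $u(0)=-\cos\phi_1=\delta^*$. Otherwise $U\to1$ as $\phi\to\phi_1$. In that case extend $u$ to $T=0$ by the constant $1$, which also solves (10). ∎

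**Lemma 4.** *Let $V,\lambda$ be continuous and piecewise smooth solutions of (8) on $[0,L]$. Here $z\neq0$ and $J$ are piecewise constant, $|\arg z|\le\Delta/2$, and $\nu\ge0$ is piecewise smooth. Suppose $V(0)=1$, $\lambda(0)=0$, $\nu(0)>0$, and the curve $V$ has length $\delta'<\delta^*$. Then, for all $t\in(0,L]$,*
$$\lambda(t)\ne0,\qquad |\arg\lambda(t)|<(\pi-\Delta)/2. \tag{11}$$

*Proof.* Put $r=|V|\ge1-\delta'>0$ and $\psi=\max(|\arg\lambda|-\Delta/2,\,0)$. Since $\lambda(t)=2\nu(0)z(0)t+o(t)$, (11) holds for small $t>0$, and $\psi\to0$ as $t\to0$.

Consider an interval $(0,t_1)$ on which (11) holds. There $\langle\lambda,z\rangle>0$, so $\frac{d}{dt}|\lambda|\ge-2|zJ/V||\lambda|$ and thus $\lambda(t_1)\ne0$. We claim that, almost everywhere on this interval,
$$\frac{d}{dt}\big[r\,u(\tan\psi)\big]\ge-|\dot V|. \tag{12}$$
Given the claim, $r\,u(\tan\psi)\ge\delta^*-\delta'>0$ at $t_1$. Thus $\tan\psi<\cot\Delta$, so (11) holds at $t_1$, and the lemma follows by continuation.

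On the set where $\tan\psi$ equals $0$ or the exceptional point of Lemma 3, the derivative of $u(\tan\psi)$ vanishes almost everywhere. There (12) follows from $u\le1$.

Elsewhere we may assume $\arg\lambda>\Delta/2$, since (8) is invariant under conjugation. Put
$$\beta=\arg\lambda-\arg z\in[\psi,\pi/2),\qquad \zeta=r\dot V/V.$$
Then $\dot r=\operatorname{Re}\zeta$ and $|\zeta|=|\dot V|$. From (8),
$$\dot\psi=\operatorname{Im}\frac{\dot\lambda}{\lambda}=-\frac{2\nu|z|\sin\beta}{|\lambda|}+\frac{2\cos\beta}{r}\big(\sin\beta\operatorname{Re}\zeta+\cos\beta\operatorname{Im}\zeta\big).$$
The first term is nonpositive. With $q=-u'(\tan\psi)/\cos^2\psi\ge0$, the left side of (12) is therefore at least
$$(u-2q\cos\beta\sin\beta)\operatorname{Re}\zeta-2q\cos^2\!\beta\,\operatorname{Im}\zeta.$$
The squares of the two coefficients sum to
$$u^2+4q\cos\beta\,(q\cos\beta-u\sin\beta).$$
At $\beta=\psi$ this sum is $1$, by (10). For $\beta\in[\psi,\pi/2)$ there are two cases. If the last factor is nonpositive, the sum is at most $u^2\le1$. If it is positive, both it and $\cos\beta$ are at most their values at $\psi$, so the sum is again at most $1$. The Cauchy–Schwarz inequality gives (12). ∎

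*Proof of Theorem 1.* Fix $\hat x=(\hat S,\hat v,\hat G,\hat\ell)\in\mathcal X$.

**Step 1: Reductions.** Branches that meet only at the root are independent, so assume the root has one child, bus $1$.

We may also assume $\delta<\delta^*$ and all $c_k>0$. Indeed, let $x^0$ be the point with zero currents. For $t<1$, the point $t\hat x+(1-t)x^0$ satisfies (4) with limits $\sqrt t\,c_k$, and hence with slightly larger positive limits whose loading is below $\delta^*$. The conclusion for these points passes to the limit $t\to1$ by compactness.

By (3) and (4), $\sqrt{\hat v_k}\ge\sqrt{\hat v_{p(k)}}-|z_k|C_k$. Thus $\hat v_k\ge(1-\delta)^2>0$ at every non-leaf bus.

**Step 2: An auxiliary problem.** Put $B_k=c_k$ at leaves and $B_k=c_k+\varepsilon+\sum_{p(j)=k}B_j$ elsewhere. Choose $\varepsilon>0$ so small that (2), with $B$ in place of $C$, is still below $\delta^*$. With $S=\hat S$ fixed, (3) makes $G$ and $v$ affine functions of $\ell$. Consider
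$$\max_\ell\ \sum_kv_k\quad\text{s.t.}\quad g_k:=\frac{|G_k|^2}{v_{p(k)}}-\ell_k\le0,\quad \ell_k\le B_k^2,\quad v_k\ge\hat v_k. \tag{13}$$
The feasible set is compact and contains $\hat\ell$. Take a maximizer.

The Fritz John theorem [12] gives nonnegative multipliers for the objective and the constraints, not all zero, which vanish on inactive constraints and make the Lagrangian stationary. Let $\mu_k$ and $\eta_k$ belong to the first two constraints in (13). Let $w_k$ be the sum of the multipliers of the objective and of $v_k\ge\hat v_k$.

Use (6) with $y_k=G_k/v_{p(k)}$. All $\nu_k$ and $\nu_k^+$ are nonnegative. Since $dg_k=2\langle y_k,dG_k\rangle-|y_k|^2dv_{p(k)}-d\ell_k$, Lemma 1 gives
$$\sum_k(w_k\,dv_k-\mu_k\,dg_k)=\sum_k(\mu_k-m_k)\,d\ell_k.$$
Stationarity therefore says that
$$m_k=\mu_k-\eta_k. \tag{14}$$

**Step 3: Two facts about the multipliers.** First, *if $k$ is not a leaf and $\mu_k>0$, then $m_k=\mu_k$.* Such a line is tight, so $|G_k+z_k\ell_k|^2=v_k\ell_k$. By (3),
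$$\sqrt{v_k\ell_k}\le|\hat S_k|+\sum_{p(j)=k}|G_j|\le(B_k-\varepsilon)\sqrt{v_k}.$$
Hence $\ell_k<B_k^2$ and $\eta_k=0$.

Second, $\nu_1^+>0$. Otherwise every $w_k$, $\mu_ky_k$, $\nu_k$ and $\lambda_k$ vanishes, and (14) gives $\mu_k=\eta_k$. A positive common value would force $|y_k|^2=B_k^2/v_{p(k)}>0$, contradicting $\mu_ky_k=0$. So all multipliers vanish, which is excluded.

**Step 4: Every line is tight.** We prove $\mu_k>0$ by induction from the root. Suppose this holds for the lines above line $k$. Along these lines define successively
$$J_j=\overline{G_j/V_{p(j)}},\qquad V_j=V_{p(j)}+z_jJ_j. \tag{15}$$
Tightness gives $|J_j|^2=\ell_j\le B_j^2$ and $|V_j|^2=v_j$. The polygon through these voltages has length below $\delta^*$, so it avoids $0$.

By Step 3, Lemma 2 applies to each of these lines, and Lemma 4 applies to their concatenation. Hence $\langle\lambda_{p(k)},z_k\rangle>0$ if $k\ne1$. If $\mu_k=0$, then (6) gives
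$$m_k=\langle\lambda_{p(k)},z_k\rangle+\nu_k^+|z_k|^2>0,$$
where for $k=1$ we use $\nu_1^+>0$. This contradicts (14).

**Step 5: Recovering the currents.** Use (15) on the whole tree and put $I_k=J_k-\sum_{p(j)=k}J_j$. Then $V_k\bar I_k=\hat S_k$ and $|V_k|^2=v_k\ge\hat v_k$. At a leaf, $|I_k|^2=\ell_k\le c_k^2$. At any other bus, $|I_k|=|\hat S_k|/\sqrt{v_k}\le c_k$. So $I\in\mathcal I$.

The remaining assertions follow because this construction preserves $S$ and lowers no voltage. ∎

### B. Proof of Theorem 2

The counterexamples rest on one observation. An inverter at its current limit cannot maintain its power if its voltage falls.

**Lemma 5.** *In any network, let $I^*\in\mathcal I$ have $|I_1^*|=c_1>0$, and put $S^*=S(I^*)$. Suppose that $I^*$ is a stationary point of $\sum_k\langle\lambda_k,S_k\rangle-|V_1|^2$, and that*
$$\|I-I^*\|\le K\|S(I)-S^*\|\quad\text{for all }I\in\mathcal I. \tag{16}$$
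*Then there is $K'$ such that every $S\in\mathcal S$ with $S_1=S_1^*$ satisfies*
$$\sum_k\langle\lambda_k,S_k-S_k^*\rangle\ge-K'\|S-S^*\|^2.$$

*Proof.* We have $c_1|V_1^*|=|S_1|\le c_1|V_1|$. By stationarity, the left side equals $|V_1|^2-|V_1^*|^2+O(\|I-I^*\|^2)$. Apply (16). ∎

**Step 1: An extremal curve.** We first find a piecewise smooth curve $V$ in $\mathbb C\setminus\{0\}$, starting at $1$ and of length below $\delta_0$, along which the solution of
$$dT=2T\operatorname{Re}(dV/V)+2\operatorname{Im}(dV/V) \tag{17}$$
starts at $0$ and ends above $\cot\Delta$.

If $\delta^*<1$, put $\phi_0=\arccos(-\delta^*)$, so that $T(\phi_0)=0$. Let $\phi$ decrease from $\phi_0$ to $\Delta$, and take
$$V=re^{\mathrm i(\phi_0-\phi)/3},\qquad r=(\sin\phi_0/\sin\phi)^{1/3}.$$
By (9), $T(\phi)$ solves (17), and
$$\Big|\frac{dV}{d\phi}\Big|=\frac r{3\sin\phi}=\frac{d(rU)}{d\phi}.$$
The curve thus has length $U(\phi_0)=\delta^*$ and ends with $T=\cot\Delta$. Append a short counterclockwise arc centered at $0$.

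If $\delta^*=1$, move along the real axis to a small $\rho>0$. Then turn counterclockwise about $0$ through the angle $\cot\Delta$. This gives $T=2\cot\Delta$, with length tending to $1$ as $\rho\to0$.

**Step 2: A feeder that follows the curve.** Inscribe a fine polygon $W_0=1,W_1,\dots,W_N$ with nonzero steps $e_k^*=W_k-W_{k-1}$. Put $h_k=|e_k^*|$ for $k<N$, and take $h_N$ slightly larger than $|e_N^*|$. We can ensure $\sum h_k<\delta_0$ and $2h_k<|W_{k-1}|$.

For large $M$, take the path network with
$$z_k=M^{k-1},\qquad c_k=h_k/z_k,\qquad I_k^*=e_k^*/z_k.$$
Use the variables $e_k=z_kI_k$, which range over the fixed set $|e_k|\le h_k$. As $M\to\infty$, we have $\sum_kz_kC_k\to\sum_kh_k$ and, coefficientwise,
$$V_k\to1+e_1+\dots+e_k,\qquad z_kS_k\to s_k:=(1+e_1+\dots+e_k)\bar e_k.$$
The limiting map satisfies
$$(|W_{k-1}|-2h_k)\,|e_k-e_k^*|\le|s_k-s_k^*|+h_k\sum_{j<k}|e_j-e_j^*|.$$
By induction, $\|e-e^*\|\le K_0\|s-s^*\|$. The difference between the actual and limiting maps has Lipschitz constant tending to $0$. Hence (16) holds for every sufficiently large $M$.

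**Step 3: The sensitivities.** In (6), take $w=(1,0,\dots,0)$ and $y_k=\overline{J_k/V_{k-1}}$ at $I^*$. We seek $\mu$ with $m_k=\mu_k$ for all $k$. For such $\mu$, the right side of (7) at physical points is
$$\text{const}+\sum_k\mu_k|J_k-\bar y_kV_{k-1}|^2,$$
which is stationary at $I^*$.

Put $n_k=z_k\nu_k$, $\rho_k=\mu_k/z_k$ and $Y_k=z_ky_k$. The required equations are the linear system
$$
\begin{aligned}
n_k&=w_k+(n_{k+1}+\rho_{k+1}|Y_{k+1}|^2)/M,\\
\lambda_k&=\lambda_{k-1}+2n_k-2\rho_kY_k,\qquad \rho_k=\operatorname{Re}\lambda_k-n_k,
\end{aligned}
$$
with terms of index $N+1$ omitted. As $M\to\infty$, $Y_k\to\overline{e_k^*/W_{k-1}}$, and the system becomes triangular with pivots $1+2\operatorname{Re}Y_k>0$. So it is uniquely solvable for large $M$, and its solution converges.

In the limit, $\lambda_k=a_k(1+\mathrm iT_k)$ with $a_k>0$, $T_1=O(|e_1^*|)$, and
$$T_k=T_{k-1}+2T_{k-1}\operatorname{Re}\frac{e_k^*}{W_{k-1}}+2\operatorname{Im}\frac{e_k^*}{W_{k-1}}\qquad(k\ge2).$$
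This is Euler's method for (17), so $T_N>\cot\Delta$ for a fine polygon. Fix such a polygon and then a large $M$. We obtain
$$\langle\lambda_N,e^{-\mathrm i\Delta}\rangle<0. \tag{18}$$

**Step 4: An infeasible midpoint.** Attach a leaf $N+1$ to bus $N$ through $z=\varepsilon e^{-\mathrm i\Delta}$. Transfer to it a part $b>0$ of the rating $c_N$, keeping $c_N-b>|I_N^*|$. The enlarged network has spread $\Delta$ and loading $\sum_{k\le N}z_kC_k<\delta_0$.

For small real $t>0$, set $I_{N+1}=\pm t$ and $I_N=I_N^*\mp t$, and leave the other currents at $I^*$. Both choices are safe and leave $V_1,\dots,V_N$ unchanged. The midpoint of their outputs is $(S^*,zt^2)$.

Suppose safe currents $\tilde I$ produce this midpoint. Adding $\tilde I_{N+1}$ to $\tilde I_N$ gives safe currents for the original path. Their output differs from $S^*$ only at bus $N$, by
$$z\big(t^2-|\tilde I_{N+1}|^2\big). \tag{19}$$
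This has modulus at most $\varepsilon b^2$. Fix $\varepsilon$ so small that (16) forces $|\tilde V_{N+1}|\ge|V_N(I^*)|/2>0$. Then $|\tilde I_{N+1}|=\varepsilon t^2/|\tilde V_{N+1}|=O(t^2)$, so (19) equals $zt^2+O(t^4)$. For small $t$, Lemma 5 now contradicts (18).

A common rotation puts all impedance angles in $(0,\pi/2)$. This proves (a).

**Step 5: Hardness.** The region depends continuously on $(z,c)$ in the Hausdorff metric, and limits of compact convex sets are convex. We can therefore perturb the example to rational data within the class while keeping its region $\mathcal S_0$ nonconvex and all its ratings positive.

The real Jacobian determinant of $I\mapsto S$ is a polynomial that is nonzero at $I=0$. Thus $\mathcal S_0$ is the closure of its interior, and rational points are dense in it. Choose two points of $\mathcal S_0$ whose open segment misses $\mathcal S_0$, and move them slightly to rational points $S',S''\in\mathcal S_0$. The middle half of $[S',S'']$ has distance $\gamma>0$ from $\mathcal S_0$.

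Given a 3-SAT formula, attach one copy of the example to the root for each variable. The loading and spread are unchanged, and $\mathcal S$ is a product of copies of $\mathcal S_0$. Let $\mathcal P$ require the output of copy $j$ to be $S'+t_j(S''-S')$ with $t_j\in[0,1]$. For each clause, also require its literals, written as $t_j$ or $1-t_j$, to sum to at least $1$.

A satisfying assignment gives a point of $\mathcal S\cap\mathcal P$. Conversely, a point of $\mathcal P$ at distance less than $\gamma$ from $\mathcal S$ has no $t_j$ in $[1/4,3/4]$. Each clause has a literal of value at least $1/3$, and hence above $3/4$. Rounding gives a satisfying assignment. ∎

### C. Proof of Theorem 3

By rotation we may take the lines to be resistive. Represent the ring by $[0,3]$, with unit resistance per unit length and both ends at the infinite bus. Then $Z(s,s')=s(3-s')/3$ for $s\le s'$.

Place buses $1$ and $2$ at $s=1$ and $s=2$, with ratings $\varepsilon$ and currents $I_1^*=\varepsilon$, $I_2^*=\mathrm i\varepsilon$. Further buses will be placed in $(0,1)$, with $I_k^*=0$ and positive ratings totaling $\varepsilon$. The loading $\delta$ is at most $3\varepsilon$, which we take below $\min(\delta_0,1/2)$.

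For $I\in\mathcal I$ we have $|V_k|\ge1-\delta$, and so
$$(1-\delta)|I_k-I_k^*|\le|S_k-S_k^*|+c_k\|V-V^*\|_\infty.$$
Multiplying by $Z_{jk}$ and summing gives $(1-2\delta)\|V-V^*\|_\infty\le\|Z\|_\infty\|S-S^*\|_\infty$. Together these inequalities prove (16).

Differentiation shows that the stationarity condition of Lemma 5 holds, wherever the further buses are placed, if
$$\lambda(s)\overline{V^*(s)}=Z(s,1)\Big(2\overline{V_1^*}-\overline{\lambda(1)I_1^*}\Big)-Z(s,2)\,\overline{\lambda(2)I_2^*}.$$
At $s=1,2$ this is a real-linear system. For small $\varepsilon$ it has a unique solution, with $\lambda(1)=\frac43+O(\varepsilon)$ and $\lambda(2)=\frac23+O(\varepsilon)$. Since $V_1^*=1+(2+\mathrm i)\varepsilon/3$, on $[0,1]$ we get
$$\lambda(s)=\frac{s\,\omega}{\overline{V^*(s)}},\qquad \omega=\frac43-\frac{2\mathrm i}9\varepsilon+O(\varepsilon^2).$$
Fix $\varepsilon$ so that $\omega=a+\mathrm ib$ has $a>0$ and $b\ne0$.

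For complex $f\in C_c^\infty(0,1)$, put
$$H(f)=-\int_0^1\langle\lambda,f\,\overline{f''}\rangle\,ds.$$
Take $f(s)=\chi(\log s)\,s^{\mathrm i\kappa}$, with real $\chi\in C_c^\infty(-\infty,0)$ and $\kappa=b/(2a)$. Rescaling and integrating by parts gives
$$\lim_{\tau\to0^+}H\big(f(\cdot/\tau)\big)=\operatorname{Re}\,\bar\omega\!\int\big(s|f'|^2+f\overline{f'}\big)ds=a\!\int\chi'^2-\frac{b^2}{4a}\!\int\chi^2.$$
This is negative when $\chi$ is a sufficiently wide bump. We can thus fix $f\in C_c^\infty(0,1)$ with $H(f)<0$.

Place the further buses at the points of $(0,1)$ that are multiples of $1/N$. At the bus in position $s$, define
$$x(s)=-N\big[f(s+1/N)-2f(s)+f(s-1/N)\big],$$
and put $x=0$ at buses $1$ and $2$. For large $N$, the currents $x$ change the bus voltages by exactly $f$, extended by zero. Also $\sum_s\langle\lambda(s),f(s)\overline{x(s)}\rangle\to H(f)$. Fix $N$ so that this sum is negative.

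For small $t>0$, both $I^*\pm tx$ are safe. The midpoint of their outputs is $S^*+t^2f\bar x$, whose entry at bus $1$ is $S_1^*$. By Lemma 5, this midpoint is not in $\mathcal S$ when $t$ is small. ∎

### D. Inverter Dispatch

Under the hypotheses of Theorem 1, any convex cost of $S$ can be minimized globally over $\mathcal X$, using $O(n)$ variables and cone constraints. The cost need not be monotone, so setpoint tracking is included. DC-side power limits and constant-power loads enter as convex constraints on $S$, provided each load is assigned a current rating in (2).

When $\delta<\delta^*$ and the ratings are positive, a second cone program, (13), returns safe currents that realize the optimal setpoints. Every point on a straight ramp between two feasible setpoint vectors is also feasible in steady state.

## IV. Case Study

The table lists rounded values of (5). The critical SCR is exactly $1$ up to a spread of about $17^\circ$. Expanding both integrals gives $\sigma^*\sim2\tan\Delta$ as $\Delta\to90^\circ$.

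| Spread $\Delta$ | $15^\circ$ | $20^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $75^\circ$ |
|---|---|---|---|---|---|---|
| Critical SCR $\sigma^*$ | 1 | 1.08 | 1.44 | 2.21 | 3.60 | 7.53 |

Consider a radial plant whose cables, transformers and filters all have $X/R$ between $1$ and $10$. Its spread is at most $39.3^\circ$, for which $\sigma^*\approx1.87$. An SCR of $1.9$ therefore guarantees a convex joint region, whatever the layout and the number of inverters. If $X/R$ may be as low as $0.5$, the spread is below $58^\circ$ and an SCR of $3.6$ suffices.

These thresholds are worst cases. The networks of Theorem 2 have widely separated impedance scales, and a particular feeder can remain convex at a lower SCR.

## V. Conclusion

For balanced radial networks of series impedances, equation (5) gives the exact short-circuit ratio needed to guarantee a convex joint $(P,Q)$ region at a given angle spread. At or above it, dispatch with a convex cost is a convex program. Below it, convexity can fail and dispatch is NP-hard. Rings through the infinite bus admit no such threshold. Shunt elements, upper voltage limits, unbalanced operation and transient currents are not covered here. It also remains open which additional conditions restore convexity in meshed networks.

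## References

[1] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Geometry of the feasible output regions of grid-interfacing inverters with current limits," arXiv:2503.13788, 2025.

[2] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[3] A. Dymarsky and K. Turitsyn, "Convexity of solvability set of power distribution networks," arXiv:1803.11197, 2018.

[4] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," *IEEE Control Syst. Lett.*, 2017.

[5] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, pp. 72–87, 2015.

[6] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, 2017.

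[7] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964, 2016.

[8] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[9] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Del.*, 1989.

[10] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Part I," *IEEE Trans. Power Syst.*, 2013.

[11] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, 2016.

[12] O. L. Mangasarian, *Nonlinear Programming*. McGraw-Hill, 1969.
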